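# An exact decomposition principle and growth of finite order for bounded strong solutions to optimal control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare weak and bounded strong solutions of optimal control problems with $C^1$ data, end-point constraints, pure state constraints, and mixed constraints satisfying the inward condition. Suppose that the reference control is continuous, that Pontryagin multipliers exist, and that all of them satisfy Pontryagin's inequality strictly, including at certain values of the costate hidden inside its jumps. We prove that large perturbations of the control can then be removed from a nearby feasible trajectory, keeping exact feasibility and saving a cost proportional to their duration. Weak solutions are therefore bounded strong solutions, without any second-order condition. An example with two state constraints shows that the hidden values cannot be ignored.

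We then consider analytic problems without mixed constraints, with a unique normal multiplier satisfying the strengthened Legendre-Clebsch condition. The state constraints are regular and have disjoint contact sets, and those of order one are inactive at the end points. If all orders are at most two, strict optimality is equivalent to growth of some finite order. For order three, this equivalence is false.

**Keywords** Optimal control; bounded strong solutions; Pontryagin multipliers; pure state and mixed constraints; decomposition principle; degenerate minima; Łojasiewicz inequality.

## 1 Introduction

This paper deals with an optimal control problem with end-point, pure state and mixed control-state constraints, near a feasible trajectory $(\bar u,\bar y)$. We ask when optimality against controls uniformly close to $\bar u$ (weak optimality) implies optimality against all bounded controls whose state is close to $\bar y$ (bounded strong optimality). Suppose that the data are $C^1$, that the inward condition holds, that $\bar u$ is continuous, and that Pontryagin's principle holds in a strict form for the bound $R>\|\bar u\|_\infty$ (Assumption 4). We prove that for all $\delta>0$ there are $\varepsilon,\alpha>0$ such that every feasible $(u,y)$ with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$ can be replaced by a *feasible* $(\tilde u,\tilde y)$ with

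$$\|\tilde u-\bar u\|_\infty\le\delta,\qquad J(u,y)\ge J(\tilde u,\tilde y)+\alpha\,\big|\{t:|u_t-\bar u_t|>\delta\}\big|, \tag{1.1}$$

where $J$ is the cost. We call this an *exact decomposition principle*. Since it has no remainder, it applies to minima with any degree of degeneracy.

The usual route to strong optimality goes through the second variation. Milyutin and Osmolovskii [15] and Osmolovskii and Maurer [17] obtained quadratic growth for bounded strong solutions under mixed constraints of full rank. Bonnans and Osmolovskii [6] introduced a decomposition principle, which separates small and large perturbations in a second-order expansion of the Lagrangian. Bonnans, Dupuis and Pfeiffer [4], whose article is our starting point, extended it to pure and mixed inequality constraints. See also [3, 12, 14] for necessary conditions and [1] for recent results on piecewise regular extremals. The remainder in the expansion of [4] is $o(\|u-\bar u\|_2^2+|y_0-\bar y_0|^2)$. That method is therefore inconclusive when quadratic growth fails, for instance at a conjugate point or at a nonisolated minimum.

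For some variational problems with convex principal part, weak and strong minimizers can be compared directly; see Brezis and Nirenberg [8], Taheri [22] and, in dimension one, Sychev [21]. One minimizes over a strong neighborhood and proves that the minimizer is regular. We borrow this idea, but here minimizers need not exist, multipliers may be abnormal, and costates do not converge uniformly.

The last difficulty is a real obstruction. Where the reference costate jumps, nearby costates can pass through a whole box of intermediate values. We call *passage costates* those which satisfy Pontryagin's inequality, and we require strictness for them too. This adds nothing at times where the mixed and first-order state constraints are linearly independent (Proposition 5.1). In general it cannot be omitted. Example 5.3 has a unique multiplier, Hamiltonian $u^2$, and weak quadratic growth, and yet the trajectory is not a bounded strong solution. Without strictness, Theorem 4.2 confines the large perturbations to any neighborhood of an explicit set of competing controls, provided the mixed constraints are regular on its closure and a normal Pontryagin multiplier exists.

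These results impose no structure on the contact sets, no Legendre condition, and no regularity on the mixed constraints away from the competing controls. They do not contain [4, Theorem 5.3], which allows data measurable in time and needs only one strict multiplier.

We then ask what replaces quadratic growth at a degenerate strict minimum. In finite dimension and for analytic data, Łojasiewicz's inequality [2] gives growth of finite order, and Simon [19] extended his inequalities to unconstrained elliptic functionals. With state constraints, the answer depends on their order. For analytic problems without mixed constraints satisfying Assumption 5, a strict minimum has growth of finite order if all orders are at most two (Theorem 6.1). For order three, we construct a polynomial problem whose strict minimum has no growth of finite order (Theorem 6.5).

Our proof of the decomposition principle combines Ekeland's principle [11], the change of time of Dubovitskii and Milyutin [10], and the idea of [4] of not dualizing the mixed constraints along large perturbations. Bounds on switchings for piecewise analytic vector fields go back to Sussmann [20]. We need such a bound for a system driven by a measure. The last example is built from the chattering solution of Robbins [18] and a variant of it. It was suggested by the fact that two incommensurable geometric sequences generate wild sets [13].

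Section 2 presents the problem and the passage costates, and Section 3 the change of time. The decomposition principle is proved in Section 4 and applied in Section 5. Section 6 treats analytic problems.

*Notations.* We mostly follow [4]. Time is written as a subscript, dual vectors are rows, and vector inequalities are componentwise. We write $|\cdot|$ for a norm in finite dimension and for the Lebesgue measure, and $c_+$ for the positive part of $c$. A function $p\in BV([0,T])$ has values $p_{0-}$ and $p_{T+}$, which account for the atoms of $dp$ at $0$ and $T$. Its *lateral values* at $t$ are $p_{t-}$ if $t>0$ and $p_{t+}$ if $t<T$.

## 2 Setting

### 2.1 The optimal control problem

A *trajectory* is a pair $(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$ with $\dot y_t=f(t,u_t,y_t)$ a.e. It is *feasible* if

$$c(t,u_t,y_t)\le0\ \text{ a.e.},\quad g(t,y_t)\le0\ \text{ on }[0,T],\quad \Phi^E(y_0,y_T)=0,\quad\Phi^I(y_0,y_T)\le0 .$$

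All the constraints are vector-valued. The problem is to minimize $J(u,y):=\phi(y_0,y_T)$ over feasible trajectories. We fix a feasible $(\bar u,\bar y)$, with cost $\bar J$.

**Assumption 1.** The mappings $f,c,g,\Phi^E,\Phi^I,\phi$ are $C^1$ in all their variables, with $t\in\mathbb R$.

It is convenient to regard time as a state. We set $x=(t,y)$, $\bar x_t=(t,\bar y_t)$ and $F(u,x)=(1,f(t,u,y))$, and we write $c(u,x)$ and $g(x)$.

**Assumption 2** (inward condition). There are $\gamma>0$ and $\bar v\in L^\infty$ with $c(\bar u_t,\bar x_t)+D_uc(\bar u_t,\bar x_t)\bar v_t\le-\gamma$ a.e.

For $R>\|\bar u\|_\infty$, consider the compact set

$$K_R:=\{(t,u)\in[0,T]\times\mathbb R^m:\ |u|\le R,\ c(u,\bar x_t)\le0\}.$$

A point $(t,u)\in K_R$ is *regular* if $c(u,\bar x_t)+D_uc(u,\bar x_t)v<0$ for some $v$. In that case $u$ is a limit of points $u'$ with $c(u',\bar x_t)<0$.

Let $G\subset K_R$ be the support of the image of the Lebesgue measure under $t\mapsto(t,\bar u_t)$. It projects onto $[0,T]$, and it is the graph of $\bar u$ when $\bar u$ is continuous. By Assumption 2, its points are regular.

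### 2.2 Bounded strong optimality and growth

Set $\Theta(u,y):=\|u-\bar u\|_2^2+|y_0-\bar y_0|^2$.

**Definition 2.1.** A *weak neighborhood* is the set of feasible trajectories with $\|u-\bar u\|_\infty+\|y-\bar y\|_\infty\le\varepsilon$, for some $\varepsilon>0$. An *$R$-strong neighborhood* is the set of those with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$.

The trajectory $(\bar u,\bar y)$ is a weak (resp. $R$-strong) *minimum* if it minimizes $J$ on a neighborhood of that type. The minimum is *strict* if it is the only minimizer there. It has weak (resp. $R$-strong) *growth of order* $N\ge2$ if, for some $\alpha>0$,

$$J(u,y)-\bar J\ge\alpha\,\Theta(u,y)^{N/2}$$

on such a neighborhood. *Bounded strong* means $R$-strong for all $R>\|\bar u\|_\infty$.

The property studied in [4] is bounded strong growth of order $2$.

### 2.3 Multipliers

Let $\Phi=(\Phi^E,\Phi^I)$, $\Phi[\beta,\Psi]=\beta\phi+\Psi\Phi$ and $H[p]=pf$. We denote by $\Lambda_L$ the convex cone of *Lagrange multipliers*, zero included. Its elements are the tuples $\lambda=(\beta,\Psi,\nu,\mu)$, with $\nu\in L^\infty$ and $\mu$ a Radon measure, such that:

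- $\beta\ge0$, and $\Psi^I,\nu,\mu$ are nonnegative and complementary to $\Phi^I,c,g$;
- some $p\in BV$ satisfies, along $(\bar u,\bar y)$,

$$\begin{gathered}-dp=(pD_yf+\nu D_yc)\,dt+d\mu\,D_yg,\qquad pD_uf+\nu D_uc=0\ \text{ a.e.},\\ (-p_{0-},p_{T+})=D\Phi[\beta,\Psi](\bar y_0,\bar y_T).\end{gathered}\tag{2.1}$$

For data that are $C^1$ in time, Pontryagin's principle also contains an equation for the Hamiltonian [9]. Accordingly, let $\Lambda$ be the convex cone of those $\lambda\in\Lambda_L$ for which there is $p^0\in BV$ such that $P=(p^0,p)$ satisfies

$$-dP=(PD_xF+\nu D_xc)\,dt+d\mu\,Dg,\qquad P_tF(\bar u_t,\bar x_t)=0\ \text{ a.e.}\tag{2.2}$$

Here $Dg$ is the derivative with respect to $x$. The function $P$ depends linearly on $\lambda$, and for a.a. $t$,

$$P_tF(u,\bar x_t)=H[p_t](t,u,\bar y_t)-H[p_t](t,\bar u_t,\bar y_t).$$

Assumption 2 gives $|\nu_t|=O(|p_t|)$. Hence, by Gronwall's lemma,

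$$\lambda\in\Lambda,\quad(\beta,\Psi,\mu)=0\quad\Longrightarrow\quad\nu=0,\quad P=0.\tag{2.3}$$

Define the cone

$$W_R(t):=\{\pi\in\mathbb R^{(1+n)*}:\ \pi F(u,\bar x_t)\ge0\ \text{ whenever }(t,u)\in K_R\}.$$

**Definition 2.2.** The set $\Lambda_P^R$ of *Pontryagin multipliers* consists of the nonzero $\lambda\in\Lambda$ such that, for all $t$, the lateral values of $P$ at $t$ lie in $W_R(t)$.

We thus ask for Pontryagin's inequality at every time and on the closed set $\{c\le0\}$, whereas [4] uses the closure of $\{c<0\}$. In exchange, we do not need the global metric regularity in [4, Assumption 4].

### 2.4 Passage costates

**Definition 2.3.** A *passage costate* of $\lambda\in\Lambda_P^R$ at $\tau\in[0,T]$ is an element of $W_R(\tau)$ of the form

$$\pi=P_{\tau-}-\theta\,Dg(\bar x_\tau),\qquad0\le\theta\le\mu(\{\tau\}).\tag{2.4}$$

The set of *competing controls* is

$$\Gamma_R:=\{(\tau,u)\in K_R:\ \pi F(u,\bar x_\tau)=0\text{ for a passage costate }\pi\text{ at }\tau\text{ of some }\lambda\in\Lambda_P^R\}.$$

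Lateral values are passage costates, and there are no others if $\mu(\{\tau\})=0$. By (2.2), $G\subset\Gamma_R$ as soon as $\Lambda_P^R\ne\emptyset$.

**Assumption 3** (for a given $R$).

(i) $\Lambda_P^R\neq\emptyset$. Moreover, either it contains a multiplier with $\beta>0$, or $\Gamma_R$ has empty interior.

(ii) All points of $\operatorname{cl}\Gamma_R$ are regular.

For $O\subset[0,T]\times\mathbb R^m$, define $W_O(t)$ like $W_R(t)$, with $K_R\cap O$ in place of $K_R$. The next lemma says that Pontryagin's inequality near $\Gamma_R$ implies the strict inequality elsewhere.

**Lemma 2.4.** *Let Assumptions 1, 2 and 3(i) hold, and let $O\supset\Gamma_R$ be relatively open. Let $\lambda\in\Lambda\setminus\{0\}$ be such that, for all $t$, the lateral values of $P$ lie in $W_O(t)$. If $\pi\in W_O(\tau)$ has the form (2.4), then $\pi F(u,\bar x_\tau)>0$ whenever $(\tau,u)\in K_R\setminus O$.*

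*Proof.* Take $\lambda^*\in\Lambda_P^R$, with $\beta^*>0$ if possible, and a lateral value $\pi^*$ of $P^*$ at $\tau$. Let $Z$ consist of $(\tau,\pi,\pi^*)$ and of all triples $(t,\varpi,\varpi^*)$ such that $(\varpi,\varpi^*)$ is a lateral value of $(P,P^*)$ at $t$. This set is compact, and so is

$$Z':=\{(t,\varpi,\varpi^*,u):\ (t,\varpi,\varpi^*)\in Z,\ (t,u)\in K_R\setminus O\}.$$

Since $\Gamma_R\subset O$, we have $\varpi^*F(u,\bar x_t)>0$ on $Z'$. If the conclusion fails, then

$$a:=\max_{Z'}\frac{-\varpi F(u,\bar x_t)}{\varpi^*F(u,\bar x_t)}\ge0 .$$

On $Z$ we have $\varpi+a\varpi^*\in W_R(t)$, and these vectors have the form (2.4) for the multiplier $\lambda+a\lambda^*$. If that multiplier is nonzero, it belongs to $\Lambda_P^R$. A point where the maximum is attained then gives an element of $\Gamma_R\setminus O$, which is impossible.

Hence $\lambda=-a\lambda^*$ with $a>0$. Then $\beta^*=0$, so $\Gamma_R$ has empty interior. But the lateral values of $P^*$ now lie in both $W_O(t)$ and $-W_O(t)$, so $\Gamma_R\supset K_R\cap O$. The latter set has interior points, because the points of $G$ are regular and satisfy $|u|<R$. This is a contradiction. $\square$

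## 3 Change of time

In this section and the next, Assumptions 1–3 hold and $\delta\in(0,1]$ is fixed. Only a bounded set of values of $(u,x)$ matters, so we may suppose that the data have compact support.

**Lemma 3.1.** *There are finitely many relatively open intervals $I_j\subset[0,T]$, closed balls $U_j\subset\mathbb R^m$ and points $v_j\in U_j$, and numbers $\gamma,\varepsilon_0>0$, with the following properties. The set $O:=\bigcup_jI_j\times\operatorname{int}U_j$ contains $\operatorname{cl}\Gamma_R$. Each $I_j\times U_j$ lies within distance $\delta/2$ of $\Gamma_R$. Finally,*

$$c(u,x)+D_uc(u,x)(v_j-u)\le-\gamma\quad\text{if }s\in I_j,\ u\in U_j,\ |x-\bar x_s|\le\varepsilon_0.\tag{3.1}$$

*Proof.* Let $(t,u^*)\in\operatorname{cl}\Gamma_R$, and let $v$ be given by its regularity. For small $r>0$, consider the ball of center $u^*$ and radius $r(1+|v|)$, and the point $u^*+rv$. At $x=\bar x_t$, the left-hand side of (3.1) equals $c(u^*,\bar x_t)+rD_uc(u^*,\bar x_t)v+o(r)$ on this ball. This is negative for small $r$, since $c(u^*,\bar x_t)\le r\,c(u^*,\bar x_t)$. We conclude by continuity and compactness. $\square$

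Let $Q(s)$ be the union of the $U_j$ such that $s\in I_j$. Fix a feasible $(\hat u,\hat y)$ with $\|\hat u\|_\infty\le R$, and set

$$B:=\{s:\hat u_s\notin Q(s)\}.$$

The constants in the estimates below do not depend on $(\hat u,\hat y)$. Since $G$ is a compact subset of the open set $O$,

$$|B|=O(\|\hat u-\bar u\|_1).\tag{3.2}$$

A *process* is a tuple $\xi=(y_0,w,u,b)$, where $y_0\in\mathbb R^n$, $w\in L^1(0,T;\mathbb R_+)$, and $u,b$ are measurable with $u_s\in Q(s)$ and $0\le b\le\mathbf 1_B$. Its state $x_s=(t_s,y_s)$ is the solution of

$$\dot x_s=w_sF(u_s,x_s)+b_sF(\hat u_s,x_s),\qquad x_0=(0,y_0).$$

Thus the large values of the control are frozen, and only the time spent on them can change. The cost of $\xi$ is $J(\xi)=\phi(y_0,y_T)$. The process is *admissible* if $t_T=T$, the end-point and pure state constraints hold, and

$$z(\xi):=\int_0^Tw_s\,|c_+(u_s,x_s)|^2ds=0 .$$

The mixed constraints are not imposed on the frozen values.

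We identify processes which differ only by the values of $u$ on $\{w=0\}$, and we set

$$d(\xi,\xi'):=|y_0-y_0'|+\|w-w'\|_1+\|wu-w'u'\|_1+\|b-b'\|_1.$$

This metric is complete, because each $Q(s)$ is compact. For bounded $u,u'$ and a bounded Lipschitz function $\psi$,

$$|w\psi(u)-w'\psi(u')|=O(|w-w'|+|wu-w'u'|).\tag{3.3}$$

By Gronwall's lemma, $x\in C([0,T])$ and $z$ are therefore Lipschitz functions of $\xi$ on bounded sets.

The trajectories $(\bar u,\bar y)$ and $(\hat u,\hat y)$ are represented by the admissible processes

$$\bar\xi=(\bar y_0,1,\bar u,0),\qquad\hat\xi=(\hat y_0,1-\mathbf 1_B,\hat u|_{[0,T]\setminus B},\mathbf 1_B).$$

**Lemma 3.2.** *Let $\xi$ be admissible, with $b=0$ and $d(\xi,\bar\xi)+d(\hat\xi,\bar\xi)\le1$. Put $e=d(\xi,\hat\xi)+|B|$. Then there is a feasible trajectory $(\tilde u,\tilde y)$ with cost $J(\xi)$ such that*

$$\operatorname{dist}((t,\tilde u_t),\Gamma_R)\le\delta/2+O(e)\ \text{ a.e.},\qquad\|\tilde y-\hat y\|_\infty=O(e).$$

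*Moreover, $\|\tilde u-\bar u\|_1\to0$ as $d(\xi,\bar\xi)\to0$. If $\bar u\in BV$, then $\Theta(\tilde u,\tilde y)-\Theta(\hat u,\hat y)=O(e)$.*

*Proof.* The nondecreasing map $s\mapsto t_s$ sends the measure $w\,ds$ to the Lebesgue measure on $[0,T]$, and $y$ is constant on its level sets. Let $\varsigma(t)=\min\{s:t_s=t\}$, $\tilde u=u\circ\varsigma$ (with $u$ Borel) and $\tilde y=y\circ\varsigma$. Then $\tilde y_{t_s}=y_s$ for all $s$, and $\tilde u_{t_s}=u_s$ for $w\,ds$-almost all $s$. By a change of variables, $(\tilde u,\tilde y)$ is a feasible trajectory with cost $J(\xi)$. The first two estimates follow from $|t_s-s|+|y_s-\hat y_s|=O(e)$.

For a continuous function $v$ bounded by $R$,

$$\|\tilde u-\bar u\|_1\le\int w|u-\bar u|\,ds+\int w|\bar u-v|\,ds+\int w\,|v_s-v_{t_s}|\,ds+\|v-\bar u\|_1.$$

As $d(\xi,\bar\xi)\to0$, the right-hand side tends to $2\|v-\bar u\|_1$, which is arbitrarily small.

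Finally, (3.3) gives

$$\|\tilde u-\bar u\|_2^2=\int w_s|u_s-\bar u_{t_s}|^2ds=\int|\hat u_s-\bar u_{t_s}|^2ds+O(e).$$

If $\bar u\in BV$, then $\int|\bar u_{t_s}-\bar u_s|\,ds=O(e)$ by Fubini's theorem. The last assertion follows. $\square$

We shall use Pontryagin's principle in the form of [23, Theorem 9.3.1]. It applies to a Lipschitz end-point cost, a closed end-point set, finitely many $C^1$ state constraints, and a possibly unbounded control set with measurable graph. The dynamics are measurable in time and control, and $C^1$ in the state, with a Lipschitz constant that is integrable along the optimal control. The theorem gives nontrivial multipliers and a $BV$ costate satisfying the costate equation and the transversality and complementarity conditions. Moreover, the optimal control minimizes the Hamiltonian over the control set at almost every time.

## 4 An exact decomposition principle

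We show that a fixed fraction of the large perturbations can be removed at a profit, and then we iterate.

### 4.1 A descent step

**Lemma 4.1.** *There is $\eta\in(0,1)$, independent of $(\hat u,\hat y)$, with the following property. Suppose that $\|\hat y-\bar y\|_\infty\le\eta$, and let $\xi$ be admissible with $d(\xi,\bar\xi)\le\eta$ and $a:=\|b\|_1>0$. Then there is an admissible $\xi'$ such that*

$$d(\xi,\xi')\le a/2,\qquad\|b'\|_1\le(1-\eta)a,\qquad J(\xi')\le J(\xi)-\eta a.$$

*Proof.* For a process $\xi'$, let $V(\xi')$ be the largest of the numbers

$$\|b'\|_1-(1-\eta)a,\quad J(\xi')-J(\xi)+\eta a,\quad|t'_T-T|,\quad|\Phi^E_i|,\quad\Phi_i^I,\quad\max_sg_i(x'_s),\quad z(\xi')^{1/2},$$

where $\Phi$ is evaluated at $(y_0',y_T')$. The function $V$ is continuous and nonnegative, and $V(\xi)=\eta a$. Ekeland's principle gives a process $\xi'$ which minimizes $V+2\eta\,d(\cdot,\xi')$ and satisfies $d(\xi,\xi')\le a/2$ and $V(\xi')\le\eta a$. In particular $b'\ne0$, and $d(\xi',\bar\xi)\le2\eta$ because $a\le\eta$. It suffices to prove that $V(\xi')=0$ when $\eta$ is small.

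If not, there are $\eta_k\to0$, trajectories $(\hat u^k,\hat y^k)$ with $\hat y^k\to\bar y$ uniformly, and such Ekeland points $\xi^k$, with

$$d(\xi^k,\bar\xi)\to0,\qquad b^k\ne0,\qquad0<r_k:=V_k(\xi^k)\to0 .$$

▷ *First step: optimality conditions.* We omit the index $k$. Treat $r$ as a constant state, and the integrals as additional states. The Ekeland point minimizes $r+2\eta\,d$ under the constraints that each term of $V$ is at most $r$. We split the absolute values into two inequalities and write the last constraint as $(z-r^2)/2\le0$.

These constraints are $C^1$, and they are qualified, since one can increase $r>0$. Let $\kappa,\beta,\Psi^0,\Psi,\mu,\sigma$ be their multipliers, in the order of the list. Set $\nu_s=\sigma c_+(u_s,x_s)^\top$ on $\{w>0\}$, and $\nu_s=0$ elsewhere. Complementarity gives $\sigma r=(\int w|\nu|^2)^{1/2}$.

The transversality condition for $r$ equates the multiplier of the cost with the left-hand side of the next formula. That multiplier is thus positive, and we normalize it:

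$$\kappa+\beta+|\Psi^0|+\sum_i|\Psi_i|+\sum_i\mu_i([0,T])+\Big(\int w|\nu|^2\Big)^{1/2}=1.\tag{4.1}$$

The costate $P=(p^0,p)$ of $x$ satisfies

$$\begin{gathered}-dP=\big[w\,(PD_xF+\nu D_xc)(u,x)+b\,PD_xF(\hat u,x)\big]ds+d\mu\,Dg(x),\\ P_{T+}=(\Psi^0,D_{y_T}\Phi[\beta,\Psi]),\qquad|p_{0-}+D_{y_0}\Phi[\beta,\Psi]|\le2\eta.\end{gathered}\tag{4.2}$$

Put $\mathcal H_s(v)=P_sF(v,x_s)+\frac\sigma2|c_+(v,x_s)|^2$. For a.a. $s$, the triple $(w_s,u_s,b_s)$ minimizes

$$w'\mathcal H_s(u')+b'\big(P_sF(\hat u_s,x_s)+\kappa\big)+2\eta\big(|w'-w_s|+|w'u'-w_su_s|+|b'-b_s|\big).$$

We successively let $w'\to\infty$, take $w'=0$, vary $u'$ alone, and take $b'=0$. This gives

$$\mathcal H_s(v)\ge-C\eta\quad\text{for all }v\in Q(s),\tag{4.3}$$

$$P_sF(u_s,x_s)\le C\eta\quad\text{if }w_s>0,\tag{4.4}$$

$$(p_sD_uf+\nu_sD_uc)(v-u_s)\ge-2\eta|v-u_s|\quad\text{if }w_s>0,\ s\in I_j,\ u_s,v\in U_j,\tag{4.5}$$

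$$P_sF(\hat u_s,x_s)+\kappa\le2\eta\quad\text{if }b_s>0.\tag{4.6}$$

▷ *Second step: passage to the limit.* Take $v=v_j$ in (4.5), and use (3.1) and $\nu c\ge0$. We obtain $|\nu^k_s|=O(|p^k_s|+\eta_k)$. By (4.2) and Gronwall's lemma,

$$\|P^k\|_\infty+\|\nu^k\|_\infty=O\big(\beta^k+|\Psi^{0,k}|+|\Psi^k|+|\mu^k([0,T])|+\eta_k\big).$$

After extraction, the finite-dimensional multipliers converge, $\mu^k$ and $\nu^k$ converge weakly\*, and $(w^k,u^k)\to(1,\bar u)$ a.e. Letters without index now denote the limits. By (4.1) and the last estimate,

$$(\kappa,\beta,\Psi^0,\Psi,\mu)\ne0.\tag{4.7}$$

The bracket in (4.2) is uniformly integrable. After a further extraction, its primitives converge uniformly. Hence $P^k_s$ converges, outside the atoms of $\mu$, to a $BV$ function $P$. We can pass to the limit in (4.2), because the coefficients of $P^k$ and $\nu^k$ converge strongly in $L^1$.

The complementarity conditions hold in the limit, since $r_k\to0$ and since $\nu^k_i$ vanishes where $c_i(u^k,x^k)<0$. For a.a. $s$ and large $k$, we have $w_s^k>0$ and $(s,u^k_s)\in O$. Thus (4.5) gives the stationarity condition in (2.1).

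Now let $s_k\to\tau$ be times at which (4.3) holds for the index $k$. The limit points of $\mu^k((s_k,T])$ lie between $\mu((\tau,T])$ and $\mu([\tau,T])$. Therefore any limit point $\pi$ of $P^k_{s_k}$ has the form (2.4).

If $(\tau,v)\in O$ and $c(v,\bar x_\tau)<0$, then for large $k$ we have $v\in Q(s_k)$ and $c_+(v,x^k_{s_k})=0$. So (4.3) gives $\pi F(v,\bar x_\tau)\ge0$. All points of $K_R\cap O$ are regular by (3.1), and hence

$$\pi\in W_O(\tau).\tag{4.8}$$

Taking constant sequences, we get $P_s\in W_O(s)$ for a.a. $s$. The same approximation by strictly feasible $v$ extends this to all lateral values. Together with (4.4), it gives $P_sF(\bar u_s,\bar x_s)=0$ a.e. Thus $\lambda=(\beta,\Psi,\nu,\mu)\in\Lambda$.

▷ *Third step: contradiction.* Since $b^k\neq0$, we can choose $s_k$ with $b^k_{s_k}>0$ at which (4.3) and (4.6) hold, as well as the bound and the mixed constraints for $(\hat u^k,\hat y^k)$. After extraction,

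$$(s_k,\hat u^k_{s_k},P^k_{s_k})\to(\tau,u^*,\pi),\qquad(\tau,u^*)\in K_R\setminus O,\qquad\pi F(u^*,\bar x_\tau)+\kappa\le0 .$$

If $\lambda\ne0$, this contradicts (4.8) and Lemma 2.4. If $\lambda=0$, then $P=0$ by (2.3), so that $\pi=0$ and $\Psi^0=0$. Then $\kappa>0$ by (4.7), which is again a contradiction. $\square$

### 4.2 Result

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $R>\|\bar u\|_\infty$ satisfy Assumption 3. For all $\delta>0$, there are $\varepsilon,\alpha>0$ with the following property. For every feasible $(u,y)$ with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$, there is a feasible $(\tilde u,\tilde y)$ such that*

$$\operatorname{dist}((t,\tilde u_t),\Gamma_R)\le\delta\ \text{ a.e.},\qquad\|\tilde u-\bar u\|_1+\|\tilde y-\bar y\|_\infty\le\delta,$$

$$J(u,y)-J(\tilde u,\tilde y)\ge\alpha\Big(\big|\{t:\operatorname{dist}((t,u_t),\Gamma_R)>\delta\}\big|+\|y-\tilde y\|_\infty\Big).\tag{4.9}$$

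*If $\bar u\in BV$, one can also require that*

$$J(u,y)-J(\tilde u,\tilde y)\ge\alpha\,|\Theta(u,y)-\Theta(\tilde u,\tilde y)|.\tag{4.10}$$

*Proof.* Take $(\hat u,\hat y)=(u,y)$. If $|B|=0$, the trajectory $(u,y)$ itself is suitable. Otherwise, apply Lemma 4.1 repeatedly, starting from $\hat\xi$. After $i$ steps, $\|b\|_1\le(1-\eta)^i|B|$, and the distance covered is at most $|B|/(2\eta)$. By (3.2), $|B|$ and $d(\hat\xi,\bar\xi)$ are $O(\varepsilon)$. So for small $\varepsilon$, the lemma applies at every step.

The iterates converge to an admissible process $\xi$ with

$$b=0,\qquad d(\xi,\hat\xi)\le|B|/(2\eta),\qquad J(\xi)\le J(u,y)-\eta|B|.$$

We conclude with Lemma 3.2, where $e=O(|B|)$, since $B$ contains the set appearing in (4.9). $\square$

The theorem requires neither optimality nor continuity of $\bar u$. It shows that optimality in an $L^1$ neighborhood need only be tested on controls whose graph is close to $\Gamma_R$.

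## 5 From weak to bounded strong solutions

We now consider the case where the only competing control is $\bar u$.

**Assumption 4** (strict Pontryagin condition, for a given $R$). The control $\bar u$ is continuous, $\Lambda_P^R\ne\emptyset$, and $\Gamma_R$ is the graph of $\bar u$.

Together with Assumption 2, this implies Assumption 3. It often reduces to the classical strict inequality, as we now show. Set $g^{(1)}(u,x)=Dg(x)F(u,x)$. Let $I(\tau)$ be the set of indices $i$ such that $g_i(\bar x_\tau)=0$ and $g_i^{(1)}(\cdot,\bar x_\tau)$ is not constant. Constraints of order two or more never belong to $I(\tau)$.

**Proposition 5.1.** *Let Assumptions 1 and 2 hold, let $\bar u$ be continuous, and let $\Lambda_P^R\ne\emptyset$. Suppose that for all $\lambda\in\Lambda^R_P$, all $(t,u)\in K_R$ with $u\ne\bar u_t$, and all lateral values $\varpi$ of $p$ at $t$,*

$$H[\varpi](t,u,\bar y_t)>H[\varpi](t,\bar u_t,\bar y_t).\tag{5.1}$$

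*Then Assumption 4 holds, provided that each $\tau\in[0,T]$ satisfies one of the following conditions:*

*(a) $0<\tau<T$ and $I(\tau)$ has at most one element;*

*(b) at $(\bar u_\tau,\bar x_\tau)$, no nontrivial linear combination of the $D_ug_i^{(1)}$, $i\in I(\tau)$, lies in the span of the gradients $D_uc_j$ of the active mixed constraints.*

*Proof.* Let $\pi$ be a passage costate at $\tau$. In case (a), $g_i^{(1)}(\bar u_\tau,\bar x_\tau)=0$ for all active $i$. So the indices outside $I(\tau)$ do not contribute to $\pi F(\cdot,\bar x_\tau)$. This function is then a convex combination of the functions $P_{\tau\pm}F(\cdot,\bar x_\tau)$, and (5.1) applies.

In case (b), suppose first that $\tau>0$. Then $g_i^{(1)}(\bar u_\tau,\bar x_\tau)\ge0$ for all active $i$, whence

$$0\le\pi F(\bar u_\tau,\bar x_\tau)=-\theta g^{(1)}(\bar u_\tau,\bar x_\tau)\le0 .$$

So the regular point $\bar u_\tau$ minimizes both $\pi F(\cdot,\bar x_\tau)$ and $P_{\tau-}F(\cdot,\bar x_\tau)$ over the admissible controls, with value $0$. Subtracting the two Karush-Kuhn-Tucker conditions and using (b), we get $\theta_i=0$ for $i\in I(\tau)$. The two functions thus differ by a constant, which is zero, and (5.1) applies. For $\tau=0$, argue in the same way with $P_{0+}$. $\square$

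**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $R>\|\bar u\|_\infty$ satisfy Assumption 4.*

*(i) For all $\delta>0$, there are $\alpha>0$ and an $R$-strong neighborhood in which every $(u,y)$ admits a feasible $(\tilde u,\tilde y)$ satisfying (1.1) and $\|\tilde y-\bar y\|_\infty\le\delta$.*

*(ii) The trajectory $(\bar u,\bar y)$ is an $R$-strong minimum if and only if it is a weak minimum. The same holds for strict minima.*

*(iii) If $\bar u\in BV$ and $N\ge2$, then $R$-strong growth of order $N$ is equivalent to weak growth of order $N$.*

*If Assumption 4 holds for all $R$, then (ii) and (iii) hold with "bounded strong" in place of "$R$-strong".*

*Proof.* ▷ *Assertion (i).* Let $(u^k,y^k)$ be feasible, with $\|u^k\|_\infty\le R$ and $y^k\to\bar y$ uniformly. We claim that $u^k\to\bar u$ in $L^1$. Fix $\lambda\in\Lambda_P^R$. Since $\dot y^k-\dot{\bar y}$ tends to $0$ weakly\* in $L^\infty$,

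$$\int_0^TP_tF(u^k_t,x^k_t)\,dt=\int_0^Tp_t(\dot y^k_t-\dot{\bar y}_t)\,dt\to0 .$$

Let $\delta'>0$. Outside a null set of times, the limit points of $(t,u_t^k)$ lie in $K_R$. By Assumption 4 and compactness, there is $a>0$ such that

$$P_tF(u^k_t,x^k_t)\ge a\,\mathbf 1_{\{|u^k_t-\bar u_t|\ge\delta'\}}-o(1),$$

uniformly for a.a. $t$. Hence $u^k\to\bar u$ in measure, which proves the claim.

Theorem 4.2 therefore applies on an $R$-strong neighborhood. Since $\bar u$ is uniformly continuous, a point $(t,v)$ close enough to its graph satisfies $|v-\bar u_t|\le\delta$. This gives (i).

▷ *Assertion (ii).* Let $(\bar u,\bar y)$ be a weak minimum, and let $\delta$ be small. Then (i) gives $J(u,y)\ge J(\tilde u,\tilde y)\ge\bar J$. If $J(u,y)=\bar J$, then (1.1) forces $\|u-\bar u\|_\infty\le\delta$, which settles the strict case.

▷ *Assertion (iii).* Write $\Theta$ and $\tilde\Theta$ for the values at $(u,y)$ and $(\tilde u,\tilde y)$. Weak growth and (4.10) give

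$$J(u,y)-\bar J\ge\alpha'\big(\tilde\Theta^{N/2}+|\Theta-\tilde\Theta|\big)$$

for some $\alpha'>0$. The right-hand side dominates a positive multiple of $\Theta^{N/2}$, because $N\ge2$ and both quantities are bounded.

The converse implications are immediate. $\square$

**Example 5.3** (passage costates cannot be ignored). On $[-1,1]$, let $a$ and $\sigma$ be free constant states, and let $\zeta$ have free end points. Consider

$$\min\ \int_{-1}^1u_t^2\,dt+2\sigma-\tfrac34a^2,\qquad\dot\zeta_t=a-u_t^3,\qquad\pm\zeta_t\le\sigma+\tfrac12t^2,$$

at the zero trajectory. Up to scaling, the only nonzero multiplier has $\beta=1$ and a unit Dirac mass at $t=0$ for each constraint. Its Hamiltonian is $u^2$, so (5.1) holds.

If $|a|\le1$ and $\|u\|_\infty\le\frac12$, the constraints at $t=\pm a$ give

$$2\sigma+a^2\ge\zeta_a-\zeta_{-a}\ge2a^2-\tfrac12\|u\|_2^2 .$$

It follows that $J\ge\frac9{16}\|u\|_2^2+\frac18a^2+\frac14\sigma$. Since $\sigma\ge|\zeta_0|$, weak quadratic growth holds.

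Now take $a>0$ small, $\sigma=a^2/4$, $\zeta_0=0$, and $u=4$ for $|t|\le a^2/256$, $u=0$ elsewhere. Then $\zeta$ is odd, and $\zeta_t=at-\min(64t,a^2/4)$ for $t\ge0$. This trajectory is feasible, and its cost is $-a^2/8$. So zero is not a $4$-strong minimum.

Here the passage costates at $t=0$ give the functions $u^2+\vartheta u^3$ with $|\vartheta|\le1/R$, for $R\ge1$. Thus $\Gamma_R$ contains the two additional points $(0,\pm R)$.

*Remark 5.4.* Strictness for a single multiplier is not enough either. Minimize $r$ subject to $r\ge a^2+\int_0^1(u^2-u^4)$ and $r\ge-a^2+\int_0^1u^2$. Zero is a weak minimum, and the multiplier carried by the second constraint has Hamiltonian $u^2$. Yet taking $u=2$ on a set of measure $a^2/8$, and $u=0$ elsewhere, allows $r=-a^2/2$.

## 6 Characterization of strict optimality for analytic problems

Set $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=D_xg_i^{(j)}F$. The *order* $q_i$ of $g_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$; see [5]. Let $\Delta_i=\{t:g_i(\bar x_t)=0\}$.

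**Assumption 5.**

(i) The data are real analytic, there are no mixed constraints, and $\bar u$ is continuous.

(ii) The sets $\Delta_i$ are pairwise disjoint, and $D_ug_i^{(q_i)}(\bar u_t,\bar x_t)\ne0$ on $\Delta_i$. If $q_i=1$, then $0,T\notin\Delta_i$.

(iii) The cone $\Lambda_L$ is generated by one multiplier, with $\beta=1$. For this multiplier, $D^2_{uu}H[p_t](t,\bar u_t,\bar y_t)$ is uniformly positive definite.

We assume neither strict complementarity nor any condition on the junctions.

**Theorem 6.1.** *Let Assumption 5 hold, with $q_i\le2$ for all $i$. Then the following are equivalent:*

*(a) $(\bar u,\bar y)$ is a strict weak minimum;*

*(b) it has weak growth of some finite order.*

*If moreover (5.1) holds for this multiplier, for all $t$ and all $u\ne\bar u_t$, they are also equivalent to:*

*(c) $(\bar u,\bar y)$ is a strict bounded strong minimum;*

*(d) it has bounded strong growth of some finite order, independent of $R$.*

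The proof is given at the end of Section 6.2. It rests on a uniform bound for the number of arcs of nearby extremals.

### 6.1 Counting the gaps of a contact set

Let $\mathcal A(d,C)$ be the set of measurable matrices $A(t)=(A_{ji})_{0\le i,j<d}$ with $|A|\le C$, $A_{j,j+1}=1$, and $A_{ji}=0$ for $i>j+1$. The first lemma is a classical disconjugacy property; compare [16].

**Lemma 6.2.** *Let $A\in\mathcal A(d,C)$, and let $\dot\psi=A\psi$ on an interval that is short enough in terms of $d$ and $C$. If $\psi\not\equiv0$, its component $\psi_0$ has at most $d-1$ zeros.*

*Proof.* The case $d=1$ is clear. For $d>1$, take a bounded solution $z$ whose component $z_0$ is at least $1/2$. Put $\chi=\psi_0/z_0$ and $v=\psi-\chi z$. Then $v_0=0$, $\dot\chi=v_1/z_0$, and $\dot v=Av-(v_1/z_0)z$. So $(v_1,\dots,v_{d-1})$ solves a system of class $\mathcal A(d-1,C')$.

If $\psi_0$ has $d$ zeros, then $v_1$ has $d-1$ zeros by Rolle's theorem. By induction $v=0$. Then $\chi$ is constant, hence zero, and $\psi=0$. $\square$

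A *gap* of a continuous function $h\ge0$ on an open interval $I$ is a component of $\{h>0\}$ whose two ends lie in $I$.

**Lemma 6.3.** *Let $q\in\{1,2\}$ and $A\in\mathcal A(d,C)$. Let $h\in W^{2q-1,\infty}(I)$ be nonnegative, let $\psi:I\to\mathbb R^d$ be Lipschitz, and let $\omega\ge0$ be a measure carried by $\{h=0\}$. Suppose that*

$$(-1)^qh^{(2q)}=\psi_0+e_*+\omega,\qquad\dot\psi=A\psi+e,\qquad|e_*|+|e|\le C|h^{(2q-1)}|\ \text{ a.e.}\tag{6.1}$$

*If $I$ is short enough in terms of $d$ and $C$, then $h$ has at most $2d-1$ gaps.*

*Proof.* It is enough to count the gaps contained in a compact interval $I'\subset I$ whose ends are zeros of $h$. All constants depend only on $d$ and $C$.

▷ *First step: estimates on a gap.* Let $(a,b)$ be a gap of length $\ell$, and let $S=\sup_{(a,b)}|\psi_0|$. We have $h=\dot h=0$ at both ends. For $q=1$, this is because $h\geq0$ and the jumps of $\dot h$ are nonpositive. By Rolle's theorem, $h^{(2q-1)}$ vanishes somewhere in the gap. Hence (6.1) gives

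$$|h^{(2q-1)}|\le2\ell S\quad\text{on }(a,b).$$

In particular $S>0$.

The rescaled functions $Y_j(s)=\ell^j\psi_j(a+\ell s)$ satisfy $Y_j'=Y_{j+1}+O(\ell\|Y\|_\infty)$ on $[0,1]$, with $Y_d:=0$. So $\|Y\|_\infty=O(|Y(0)|)$, and $Y_0$ differs from $\sum_jY_j(0)s^j/j!$ by $O(\ell|Y(0)|)$. By the equivalence of norms on polynomials of degree less than $d$, $\|Y\|_\infty=O(S)$. Therefore $\dot\psi_0=O(S/\ell)$. It follows that $|\psi_0|\ge S/2$ on a subinterval $E$ of the gap with $\ell=O(|E|)$.

▷ *Second step: absorption of the error.* Let $U$ be the fundamental matrix of $A$ with $U(a)=\mathrm{Id}$. On the gap, define

$$\tilde e=\frac{\mathbf 1_E}{|E|}\,U\int_a^bU^{-1}e\,dt,\qquad\dot{\tilde\psi}=A\tilde\psi+\tilde e,\qquad\tilde\psi(a)=\psi(a).$$

Then $\tilde\psi(b)=\psi(b)$, $\tilde e=O(\ell S)$, and $\tilde\psi-\psi=O(\ell^2S)$. For small $\ell$, we get $|\tilde\psi_0|\ge S/4$ on $E$, and $|\tilde e|\le|\tilde\psi_0|$ on the whole gap.

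Do this on every gap in $I'$, and put $\tilde\psi=\psi$ on $\{h=0\}$. On that set, $h^{(2q-1)}$ and $e$ vanish a.e. The function $\tilde\psi$ is Lipschitz. It solves a homogeneous system of class $\mathcal A(d,C+1)$, obtained by modifying column $0$ of $A$. By Lemma 6.2, at most $d-1$ gaps contain a zero of $\tilde\psi_0$.

▷ *Third step: the other gaps.* Suppose that $\tilde\psi_0$ does not vanish in the gap $(a,b)$. There, $(-1)^qh^{(2q)}=\tilde\psi_0+O(\ell S)$. So for any fixed nonzero polynomial $k\ge0$ on $[0,1]$, and for small $\ell$, the integral

$$\int_a^b(-1)^qh^{(2q)}(t)\,k\Big(\frac{t-a}\ell\Big)dt$$

is nonzero and has the sign of $\tilde\psi_0$. For $q=1$ and $k=1$, the integral vanishes, so there is no such gap.

Let $q=2$. For $k=s^2(1-s)^2$, the integral is $24\ell^{-4}\int_a^bh>0$. Hence $\tilde\psi_0>0$. For $k=3s^2-2s^3$ and for $1-k$, integration by parts then gives

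$$h'''(b-)>0,\qquad h'''(a+)<0.\tag{6.2}$$

Since $\omega\ge0$, we also have $h'''(b+)>0$. As $h(b)=\dot h(b)=0\le\ddot h(b)$, a new gap starts at $b$, unless $b$ is the right end of $I'$. This new gap violates the second inequality in (6.2), so it contains a zero of $\tilde\psi_0$. Hence at most $d$ gaps contain no such zero. $\square$

### 6.2 Constraints of order at most two

Let Assumption 5 hold, with all $q_i\le2$. Let $I\subset[0,T]$ be a compact interval, and let $v$ be analytic near $I$. For $X=(t,y,p,\eta)$, set

$$\mathsf H(X,u)=pf(t,u,y)-\eta|u-v_t|^2 .$$

Using the reference multiplier, define the compact set

$$\mathcal X=\{(t,\bar y_t,\ p_{t-}-\theta D_yg(\bar x_t),\ 0):\ t\in I,\ 0\le\theta\le\mu(\{t\})\}.$$

If $q_i=1$, then $\mu_i$ has no atom, by stationarity and Assumption 5(ii). If $q_i=2$, then $D_yg_i\,f$ does not depend on $u$. So on $\mathcal X$, at $u=\bar u_t$, we have $D_u\mathsf H=0$ and $D^2_{uu}\mathsf H>0$.

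Consequently, for small $\delta>0$ and $X$ near $\mathcal X$, the function $\mathsf H(X,\cdot)$ has a unique minimizer $\mathbf u(X)$ on the ball $|u-\bar u_t|\le\delta$. This minimizer is interior and analytic in $X$. Consider the analytic vector fields

$$L=\partial_t+f\,\partial_y-(pD_yf)\,\partial_p\quad(\text{at }u=\mathbf u(X)),\qquad M_i=-D_yg_i\,\partial_p .$$

An *extremal* on $I$ is a $BV$ solution $X_t=(t,y_t,p_t,\eta)$ of

$$dX=L\,dt+\sum_iM_i\,d\mu_i,$$

with $g(t,y_t)\le0$, where each $\mu_i\geq0$ is carried by $\{t:g_i(t,y_t)=0\}$.

Fix $i$, drop this index, and set $h_j=-L^jg$. We claim that $Mh_j=0$ for $j<2q-1$, and that

$$(-1)^qMh_{2q-1}=D_ug^{(q)}\,(D_{uu}^2\mathsf H)^{-1}\,(D_ug^{(q)})^\top.\tag{6.3}$$

Differentiating $D_u\mathsf H=0$ gives $M\mathbf u=(D^2_{uu}\mathsf H)^{-1}(D_ug^{(1)})^\top$. This settles the case $q=1$.

For $q=2$, we get $M\mathbf u=0$, so $Mh_j=0$ for $j\le2$. A direct computation gives $LM-ML=M'$, where $M':=-D_yg^{(1)}\partial_p$. Thus $Mh_3=-M'h_2$. Since $h_2=-g^{(2)}(\mathbf u,x)$ and $M'\mathbf u=(D^2_{uu}\mathsf H)^{-1}(D_ug^{(2)})^\top$, the claim follows.

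Near the part of $\mathcal X$ lying above $\Delta_i$, the quantity (6.3) is positive. There we define the analytic field

$$L_i:=L-\frac{h_{2q}}{Mh_{2q-1}}\,M.$$

**Lemma 6.4.** *Let $X^k$ be extremals on $I$ whose distance to $\mathcal X$ tends to $0$ uniformly. For large $k$, the interval $I$ splits into a number of intervals bounded independently of $k$, inside each of which $X^k$ is an integral curve of $L$ or of some $L_i$.*

*Proof.* Fix $i$ and let $h^k_t=-g_i(t,y^k_t)$. The jumps of $X^k$ follow integral lines of the fields $M_j$. So, where the other constraints are inactive, the derivatives of $h^k$ up to order $2q-1$ are the $h_j(X^k)$. By (6.3),

$$(-1)^q(h^k)^{(2q)}=(-1)^qh_{2q}(X^k)+\omega^k,$$

where $\omega^k\ge0$ is carried by $\{h^k=0\}$. Inside a contact interval, $h_{2q-1}(X^k)=0$. This determines $\mu_i^k$ there and shows that $X^k$ follows $L_i$. It remains to bound the number of gaps of $h^k$.

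Suppose that this number is unbounded, infinite values being allowed. After extraction, there are open intervals $I^k$, with contact points as ends, which shrink to some $\tau\in\Delta_i$ and contain more and more gaps. The function $h_{2q-1}(X^k)$ vanishes a.e. on the contact set. On each gap it is uniformly Lipschitz and vanishes somewhere. So it tends to $0$ uniformly on $I^k$.

The fibre of $\mathcal X$ above $\tau$ is a point, or a segment on which $h_{2q-1}$ is strictly monotone. Hence $X^k$ converges uniformly on $I^k$ to a single point $X^*$, with $h_{2q-1}(X^*)=0$.

Near $X^*$, let $\mathbf r$ be the analytic projection onto $\{h_{2q-1}=0\}$ along $M$. Set

$$\psi_0=(-1)^qh_{2q}\circ\mathbf r,\qquad\psi_{j+1}=(L\psi_j)\circ\mathbf r .$$

Then $M\psi_j=0$, and

$$(-1)^qh_{2q}=\psi_0+O(|h_{2q-1}|),\qquad L\psi_j=\psi_{j+1}+O(|h_{2q-1}|).$$

The ring of analytic germs at $X^*$ is Noetherian. So for some $d\ge1$, we have $\psi_d=\sum_{j<d}a_j\psi_j$ with analytic coefficients $a_j$. Therefore $h^k$ and $(\psi_j(X^k))_{j<d}$ satisfy (6.1) on $I^k$, with $d$ and $C$ independent of $k$. This contradicts Lemma 6.3. $\square$

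Apply the lemma to the constant sequence given by the reference extremal, with $I=[0,T]$ and $v=0$. We find that $[0,T]$ splits into finitely many closed intervals, on each of which $\bar u$ is the restriction of an analytic function. From now on, $I$ is one of these intervals and $v$ is that function.

*Proof of Theorem 6.1.* Clearly (b) implies (a). Assume (a).

For small $\delta,\varepsilon>0$, let $\mathcal R$ be the set of feasible relaxed trajectories [24] with $\|y-\bar y\|_\infty\le\varepsilon$ whose Young measure is carried by the balls $|u-\bar u_t|\le\delta$. This set is compact. The functions $J$ and $\Theta$ extend continuously to it, and $\Theta\le1/2$ there.

▷ *First step: $J\ge\bar J$ on $\mathcal R$.* Since no nonzero multiplier has $\beta=0$, Robinson's qualification condition holds at $(\bar u,\bar y_0)\in L^\infty\times\mathbb R^n$. So the constraints are metrically regular near that point [7, Theorem 2.87].

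The state of an element of $\mathcal R$ is a uniform limit of states of ordinary trajectories with controls in the same balls. Their violation of the constraints tends to $0$. They can thus be made feasible by corrections that tend to $0$ in $L^\infty\times\mathbb R^n$. Weak optimality gives the result.

▷ *Second step: nearby relaxed extremals are ordinary.* Consider a sequence in $\mathcal R$, with $y^k\to\bar y$, which satisfies Pontryagin's principle for the costs $J-\eta_k\Theta$, where $\eta_k\to0$.

Any limit of the Young measures generates the state $\bar y$. So the mean of $H[p_t](t,\cdot,\bar y_t)$ under it equals the value at $\bar u_t$. Since $\bar u_t$ is the only minimizer of this function on the ball, the limit is the Dirac mass at $\bar u_t$.

As in the proof of Lemma 4.1, the normalized multipliers have nonzero limit points, and these belong to $\Lambda_L$. We may therefore take $\beta^k=1$. The multipliers then converge weakly\* to the reference one, and $X^k=(t,y^k,p^k,\eta_k)$ approaches $\mathcal X$ uniformly. For large $k$, the minimum condition forces the Young measure to be the Dirac mass at $u^k_t=\mathbf u(X^k_t)$. Thus $X^k$ is an extremal, and $u^k\to\bar u$ uniformly.

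Apply this to minimizers of $J$ on $\mathcal R$, with $\eta_k=0$. Since the weak minimum is strict, we can decrease $\varepsilon$ so that $(\bar u,\bar y)$ is the only minimizer of $J$ on $\mathcal R$.

▷ *Third step: contradiction.* Suppose that (b) fails. For each integer $k\ge1$, take a minimizer of $J-\Theta^k$ on $\mathcal R$. Its values $J_k$ and $\Theta_k$ satisfy

$$0\le J_k-\bar J<(\Theta_k)^k\le2^{-k}.\tag{6.4}$$

These minimizers converge to $(\bar u,\bar y)$, so $0<\Theta_k\to0$. They satisfy Pontryagin's principle with $\eta_k=k(\Theta_k)^{k-1}\to0$. By the second step and Lemma 6.4, they consist of a bounded number of arcs.

After extraction, the number of arcs and the sequence of their vector fields do not depend on $k$. Here the break points of $\bar u$ are counted among the junction times. We may also suppose that the vector $a^k$ of junction times and initial points of the arcs converges to some $a^*$.

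For $a$ in a small closed ball around $a^*$, the corresponding flows are defined and analytic. Their components $u$ and $y$ are uniformly close to $\bar u$ and $\bar y$. Let $\mathcal S$ be the set of those $a$ in the ball such that:

- the times are ordered from $0$ to $T$, the break points of $\bar u$ being kept fixed;
- the components $(t,y)$ match at the junctions;
- the end-point constraints hold, and $g\le0$ on each closed arc.

The set $\mathcal S$ is compact. It is subanalytic, by the theorem of the complement [2]. Each of its points defines a feasible trajectory, and $J$ and $\Theta$ are restrictions to $\mathcal S$ of analytic functions of $a$.

By (a), $J-\bar J$ is nonnegative on $\mathcal S$ and vanishes only where $\Theta$ does. Łojasiewicz's inequality for continuous subanalytic functions on a compact set [2, Theorem 6.4] gives $J-\bar J\ge\alpha\Theta^N$ on $\mathcal S$, for some $\alpha,N>0$. Since $a^k\in\mathcal S$ for large $k$, this contradicts (6.4). Hence (b) holds.

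▷ *Fourth step: bounded strong solutions.* The control $\bar u$ is Lipschitz, $D_uH=0$ along the trajectory, and $g_i^{(1)}=0$ at interior contact points. So $p^0=-H$ satisfies (2.2). Under (5.1), the multiplier therefore belongs to every $\Lambda_P^R$. Condition (b) of Proposition 5.1 holds at all times, and Theorem 5.2 gives the equivalence with (c) and (d). $\square$

### 6.3 Constraints of order three

**Theorem 6.5.** *There is a problem with polynomial data and two state constraints of order three with the following properties. Assumption 5 holds, the Hamiltonian is strongly convex in $u$, and $(\bar u,\bar y)$ is a strict bounded strong minimum. Yet weak growth of order $N$ fails for every $N$.*

*Proof.* ▷ *First step: two self-similar functions.* For $k\in\{6,7\}$ and $\rho\in(0,1)$, define on $[0,\infty)$

$$\bar h(t)=At^k-\sum_{j\in\mathbb Z}\rho^{j(k-5)}(t-\rho^j)_+^5,\qquad A=\sum_{j\ge1}\rho^{j(k-5)}(1-\rho^j)^5 .$$

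Then $\bar h\in C^4$, $\bar h(\rho t)=\rho^k\bar h(t)$, and $\bar h(1)=0$. Moreover,

$$\bar h^{(6)}=A't^{k-6}-\omega,\tag{6.5}$$

where $A'>0$ and $\omega\ge0$ is carried by the points $\rho^j$. Summing geometric series, we obtain

$$\bar h'(1)=\sum_{j=0}^5(-1)^j\binom5j\frac{k-5+j}{\rho^{-(k-5+j)}-1}=\frac{1+\rho}{1-\rho}\,S_k(z),\qquad z=\rho+\rho^{-1},$$

where

$$S_6=\frac{(z-2)^3(z^2-2z-5)}{z(z^2-1)(z+2)(z^2+z-1)},\qquad S_7=\frac{(z-2)^3(2z+1)(z^2-z-5)}{z(z-1)(z+2)(z^2+z-1)(z^3+z^2-2z-1)}.$$

We choose $z_6=1+\sqrt6$ and $z_7=(1+\sqrt{21})/2$, that is, $\rho_6\approx0.3195$ and $\rho_7\approx0.4221$. Then $\bar h'(1)=0$. The case $k=6$ is the solution of Robbins. Subtracting $(k-1)\bar h'(1)$ from the series for $\bar h''(1)$, we find

$$\bar h''(1)=5\sum_{j\ge1}\rho^{j(k-5)}(1-\rho^j)^3\big(k-5-(k-1)\rho^j\big).$$

In both cases, only the first term of the sum is negative, and the first four add up to more than $0.006$. So $\bar h''(1)>0$.

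If $\bar h$ vanished in $(\rho,1)$, then $\bar h'$ would have at least three zeros in each period $(\rho^{j+1},\rho^j]$. By Rolle's theorem, $\bar h^{(4)}$ would have at least $3l-3$ zeros in $l$ consecutive periods. But it is strictly convex on each period by (6.5), so it has at most $2l$ such zeros. Hence $\bar h\ge0$, and its zeros are $0$ and the $\rho^j$.

The ratio $\log\rho_6/\log\rho_7$ is irrational. Indeed, suppose that $\rho_6^j=\rho_7^l$ with $j,l\ge1$. Then $\rho_6^j+\rho_6^{-j}$ lies in $\mathbb Q(\sqrt6)\cap\mathbb Q(\sqrt{21})=\mathbb Q$. This number exceeds $2$. It equals $C_j(1+\sqrt6)$, where $C_j$ is the integer polynomial with $C_j(2\cos\vartheta)=2\cos j\vartheta$. Being rational, it also equals $C_j(1-\sqrt6)$, which lies in $[-2,2]$. This is a contradiction.

▷ *Second step: two auxiliary problems.* Let $T_0=9/10$. For each $k$, the unknowns are a number $\sigma$, with $s:=\sigma^2<T_0$, and a function $h\in W^{3,\infty}(s,T_0)$. The constraints are

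$$h\ge0,\qquad h'(s)=0,\qquad h''(s)=\bar h''(1)s^{k-2},\qquad(h,h',h'')(T_0)=(\bar h,\bar h',\bar h'')(T_0).$$

If $s>0$, extend $h$ to $[0,s]$ by $h(t)=h(s)+s^k\bar h(t/s)$. The extension is nonnegative and belongs to $W^{3,\infty}(0,T_0)$. The cost is

$$\mathcal J_k=h(s)+\int_0^{T_0}\big(\tfrac12(h''')^2+A't^{k-6}h\big)\,dt .$$

The part of the integral over $[0,s]$ is a polynomial in $(s,h(s))$.

Let $\bar{\mathcal J}_k$ be the cost of $(\sigma,h)=(0,\bar h)$. The derivatives of $\bar h$ up to order five vanish at $0$. Integrating by parts and using (6.5), we get

$$\mathcal J_k-\bar{\mathcal J}_k=h(s)+\tfrac12\|h'''-\bar h'''\|_2^2+\int_{[0,T_0]}h\,d\omega\ge0 .$$

Equality holds exactly when $h=\bar h$ and $s\in\{0\}\cup\{\rho_k^j:j\ge1\}$.

▷ *Third step: coupling.* For every $j_0$, the ratios $\rho_6^j/\rho_7^l$ with $j,l\ge j_0$ are dense in $(0,\infty)$. By Baire's theorem, there is $\gamma>0$, different from all ratios $\rho_6^j/\rho_7^l$, such that

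$$|\rho_6^j-\gamma\rho_7^l|<\rho_6^{j^2}\tag{6.6}$$

for pairs $(j,l)$ with both entries arbitrarily large. We minimize

$$J=\mathcal J_6+\mathcal J_7+(s_6-\gamma s_7)^2 .$$

To put this problem in standard form, map $[s_k,T_0]$ affinely onto $[0,1]$, preserving the orientation for $k=6$ and reversing it for $k=7$. The states are $h,h',h'',\sigma$ for each $k$, together with the running cost, and the controls are the two functions $h'''$. The data are polynomial. The reference trajectory has $\sigma_6=\sigma_7=0$ and $h=\bar h$.

The constraints are regular and of order three. Their contact sets lie in $[0,\frac12)$ and $(\frac12,1]$, and accumulate at $0$ and $1$ respectively. By the choice of $\gamma$, the reference trajectory is the only minimizer among trajectories with $s_6,s_7<T_0$. So it is a strict bounded strong minimum, and it has a nonzero multiplier.

Consider a multiplier with $\beta=0$, or the difference of two multipliers with the same $\beta$. By stationarity, the costates of $h''$, then of $h'$ and $h$, vanish on $(0,1)$. So $\mu$ has no mass in $(0,1)$. At the end where a constraint is active, the value of $h$ is free, which excludes an atom. Transversality then gives $\Psi=0$. Hence $\Lambda_L$ is generated by one multiplier with $\beta=1$. Its Hamiltonian is $\frac12T_0|u|^2$ plus an affine function of $u$. Thus Assumption 5 holds.

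Finally, take $s_6=\rho_6^j$, $s_7=\rho_7^l$ and $h=\bar h$, with $(j,l)$ as in (6.6). These trajectories are feasible, and their controls and states converge uniformly to the reference ones. They satisfy

$$J-\bar J<\rho_6^{2j^2},\qquad\Theta\ge\sigma_6^2=\rho_6^{\,j}.$$

No growth of finite order can therefore hold. $\square$
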